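# The Optimal Number of Features for the exp-χ² Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many features are needed to linearize the exp-χ² kernel on histograms with $d$ bins, for a fixed bandwidth and error $\varepsilon=e^{-L}\to0$. Put $k=\min(d-1,L/\log L)$ and $F=k\log(dL^2/k^3)$. For root-mean-square error on worst-case data, the logarithm of the optimal number is asymptotic to $2LF/(2L+F)$, uniformly in $d\ge2$. The lower bound covers all low-rank methods, including Nyström and exact kernel PCA. The upper bound is attained by a random map that never sees the data. With $d=L^a$ bins, $N$ features can therefore reach error $O(1/N)$ if $a<3$, and cannot if $a>3$. For fixed $d$, the optimal number itself is asymptotic to $d(L/\pi)^{2d-2}/(2d-2)!$. For uniform error and $d\ge\varepsilon^{-2}$, it is $d/\varepsilon^2$ up to powers of $L$.

## 1 Introduction

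The exp-χ² kernel is a standard way to compare histogram descriptors. On large training sets it is replaced by an inner product of $N$ features, and $N$ then governs the cost of learning.

There are two common constructions. Random Fourier (RF) features [2], applied after an embedding of the χ² distance [3], do not depend on the data and converge at the Monte Carlo rate $N^{-1/2}$. The Nyström method [4] and principal component analysis (PCA) adapt to the data, and their rates depend on eigenvalues.

Li, Lebanon and Sminchisescu [1] made the χ² embedding converge geometrically, which leaves the exponential as the slow step. They suggested that PCA could raise its rate to $1/N$ or better if the eigenvalues decay fast enough. This raises three questions. How fast do the eigenvalues decay? What is the best rate that any feature map can reach? Must such a map see the data?

We answer these questions for kernel approximation error on worst-case data. Fix the bandwidth, let $\varepsilon=e^{-L}\to0$, and set

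$$
k=\min\Big(d-1,\frac{L}{\log L}\Big),\qquad F=F(d,L)=k\log\frac{dL^2}{k^3}.\tag{1}
$$

The main result, Theorem 3, states that the least $N$ giving root-mean-square error $\varepsilon$ satisfies

$$
\frac1{\log N}\sim\frac1F+\frac1{2L}\qquad\text{uniformly in }d\ge2 .
$$

Here $F$ is the logarithmic cost of a fixed orthogonal projection with error $\varepsilon$, and $2L$ is that of Monte Carlo sampling. The optimum is reached by projecting first and sampling the residual. Together with the finer Theorem 2, this gives the following picture.

| Number of bins | Optimal number of features |
|---|---|
| $d$ fixed | $(1+o(1))\,d(L/\pi)^{2d-2}/(2d-2)!$ |
| $d\to\infty$, $d\le L/\log L$ | $(L/d)^{(2+o(1))d}$ |
| $d=L^a$, $a>1$ fixed | $\varepsilon^{-2(a-1)/(a+1)+o(1)}$ |
| $\log d/\log L\to\infty$ | $\varepsilon^{-2+o(1)}$ |

The rate $1/N$ is thus lost near $d=L^3$. Access to the data does not move this threshold. In fact, for every continuous kernel on a compact space, it saves at most a constant factor in the worst case (Theorem 1).

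The table also holds for uniform error when $\log d=o(L)$. For $d\ge\varepsilon^{-2}$, uniform error costs $d/\varepsilon^2$ features up to powers of $L$ (Theorem 4). This lower bound allows arbitrary nonlinear feature maps. All our results concern the number of features, not the time needed to compute them.

Section 2 reviews earlier work. Section 3 defines the feature counts and compares them. Section 4 treats a single bin. Sections 5 and 6 treat fixed and arbitrary $d$, and Section 7 treats uniform error with many bins. Section 8 concludes.

## 2 Related Work

Explicit maps for additive histogram kernels appear in [1], [5], [6]. They are composed with RF in [1], [3], [7]. Uniform bounds for RF on Euclidean domains are proved in [2], [8]. Improved sampling and lower bounds for sampled features are studied in [9], [10]. The comparisons of RF with PCA and Nyström in [11], [12] take the spectrum as an assumption.

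Belkin [13] bounds eigenvalues of smooth radial kernels uniformly over input distributions. That argument does not cover exp-χ², which is singular where bins become empty. This singularity produces the exponent $2d-2$ in Theorem 2. We know of no earlier matching bounds for this kernel.

Several of our ingredients are known. Removing a dominant subspace before sampling is a classical form of variance reduction; see [15]. Random projection is used for entrywise approximation in [16]. The determinant argument in Theorem 1 follows optimal design theory [17]. We use the anchored decomposition of [18], tapered exponential nodes as surveyed in [19], and Zolotarev's rational functions [20].

Our rank bounds are related to those for perturbed identity matrices [14]. To gain the factor $d$ in Theorem 4, we also use Pisier's approximation of the degree-one projection [21] and a noncommutative Khintchine inequality [22], [23]. Estimate (8) below was suggested by operator forms of strong subadditivity [25].

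## 3 The exp-χ² Kernel and its Feature Counts

Let $\Delta_d$ be the set of nonnegative vectors in $\mathbb R^d$ with sum one. Put $h(s,t)=2st/(s+t)$ and $h(0,0)=0$. Then

$$
\chi^2(x,y)=\frac12\sum_i\frac{(x_i-y_i)^2}{x_i+y_i}=1-\sum_i h(x_i,y_i),\qquad K(x,y)=e^{-\beta\chi^2(x,y)} .
$$

Throughout, $\beta>0$ is fixed, $0<\varepsilon\le1/2$, and $L=\log(1/\varepsilon)$. Constants $c,C>0$ depend only on $\beta$ unless stated otherwise.

For $\operatorname{Re}z>0$, let $\varphi(z)\in L^2(0,\infty)$ be the function $t\mapsto\sqrt2\,ze^{-zt}$, and let $\varphi(0)=0$. Define $\psi(z)=\bigoplus_{p\ge1}(\beta^p/p!)^{1/2}\varphi(z)^{\otimes p}$. This map is holomorphic in the right half-plane and real on the real axis. It satisfies

$$
\langle\psi(s),\psi(t)\rangle=e^{\beta h(s,t)}-1\quad(s,t\ge0),\qquad
\|\psi(z)\|^2=e^{\beta|z|^2/\operatorname{Re}z}-1.\tag{2}
$$

Expanding the product over bins gives $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where

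$$
\Phi(x)=e^{-\beta/2}\bigoplus_{S\subseteq[d]}\psi_S(x),\qquad \psi_S(x)=\bigotimes_{i\in S}\psi(x_i).\tag{3}
$$

We compare four counts, leaving $d$ out of the notation.

- $N_{\rm data}(\varepsilon)$ is the least $N$ such that every finite list $x^1,\dots,x^n\in\Delta_d$ admits a matrix $M$ of rank at most $N$ with $n^{-2}\sum_{a,b}(K(x^a,x^b)-M_{ab})^2\le\varepsilon^2$.
- $N_{\rm rand}(\varepsilon)$ is the least $N$ for which a random map $Z:\Delta_d\to\mathbb R^N$ satisfies $\mathbb E\,(K(x,y)-Z(x)\cdot Z(y))^2\le\varepsilon^2$ for all $x,y$.
- $N_{\rm unif}(\varepsilon)$ is the least $N$ for which a fixed map $Z:\Delta_d\to\mathbb R^N$ satisfies $|K(x,y)-Z(x)\cdot Z(y)|\le\varepsilon$ for all $x,y$.
- $W(\tau)$ is the least dimension of a subspace $V$ with $\operatorname{dist}(\Phi(x),V)^2\le\tau$ for all $x$.

The first count is the worst-case cost of exact, uncentered kernel PCA. It is therefore a lower bound for Nyström and for RF followed by PCA.

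> **Algorithm 1: Projection followed by sampling.**
>
> Input: a subspace $V$ and an integer $M$.
>
> 1. Draw independent standard Gaussian linear functionals (isonormal processes) $\gamma_1,\dots,\gamma_M$.
> 2. For a histogram $x$, form the residual $r(x)=\Phi(x)-P_V\Phi(x)$.
> 3. Output $Z(x)=\big(P_V\Phi(x),\ M^{-1/2}\gamma_1(r(x)),\dots,M^{-1/2}\gamma_M(r(x))\big)$.

**Lemma 1.**

(a) $N_{\rm data}(\varepsilon)\le N_{\rm rand}(\varepsilon)\le N_{\rm unif}(\varepsilon)\le W(\varepsilon)$.

(b) $N_{\rm rand}(\varepsilon)\le W(\tau)+\lceil2\tau^2/\varepsilon^2\rceil$ for all $\tau>0$.

(c) $N_{\rm unif}(\varepsilon)\le W(\tau)+CdL\tau^2/\varepsilon^2$ for all $\tau\ge\varepsilon$.

(d) If $n$ histograms have kernel matrix $\succeq\tau I$, then $W(\tau/3)\ge n/2$ and $N_{\rm data}(\varepsilon)\ge\frac12\min(n,\lfloor\tau^2/(3\varepsilon^2)\rfloor)$.

*Proof.* (a) The first inequality follows by averaging over pairs, and the second is immediate. For the third, $P_V\Phi$ has error $\langle r(x),r(y)\rangle$.

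(b) Algorithm 1 is unbiased. Its variance is $(\|r(x)\|^2\|r(y)\|^2+\langle r(x),r(y)\rangle^2)/M\le2\tau^2/M$.

(c) We have $\|\Phi(x)-\Phi(y)\|^2\le2\beta\chi^2(x,y)\le2\beta\|\sqrt x-\sqrt y\|^2$. Hence $\Phi(\Delta_d)$ has an $\varepsilon/4$-net of size $(C/\varepsilon)^d$. Rounding inputs to this net costs at most $\varepsilon/2$. By the Johnson–Lindenstrauss lemma, $CdL\tau^2/\varepsilon^2$ coordinates preserve all residual inner products on the net to within $\varepsilon/2$.

(d) The squared distances of the $n$ feature vectors from a subspace of dimension at most $n/2$ sum to at least $n\tau/2$. This gives the first claim. For the second, keep $n'=\min(n,\lfloor\tau^2/(3\varepsilon^2)\rfloor)$ points, where we may assume $n'\ge1$. Rank at most $n'/2$ leaves mean-square error at least $\tau^2/(2n')>\varepsilon^2$. ∎

The definitions and parts (a) and (b) make sense for any kernel.

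**Theorem 1.** *For every continuous real positive definite kernel on a compact space,*

$$
N_{\rm data}(\varepsilon)\le N_{\rm rand}(\varepsilon)\le132\,N_{\rm data}(\varepsilon).
$$

*Proof.* Let $N=N_{\rm data}(\varepsilon)$. If $N=0$, then $|K|\le\varepsilon$ and both counts vanish. Otherwise put $n=4N$ and $\tau=4\sqrt n\,\varepsilon$. Choose $x^1,\dots,x^n$ to maximize $\det(I+S/\tau)$, where $S=\sum_i\Phi(x^i)\Phi(x^i)^*$.

The eigenvalues of $S$ satisfy $\sum_{j>N}\lambda_j^2\le n^2\varepsilon^2$. Thus the numbers $\ell_i=\langle\Phi(x^i),(\tau+S)^{-1}\Phi(x^i)\rangle$ obey

$$
\sum_i\ell_i=\sum_j\frac{\lambda_j}{\lambda_j+\tau}\le N+\frac{n^{3/2}\varepsilon}{\tau}=\frac n2 .
$$

Choose $i$ with $\ell_i\le1/2$, and let $S'$ be $S$ without its $i$th term. Replacing $x^i$ by any $x$ cannot increase the determinant, so

$$
\langle\Phi(x),(\tau+S')^{-1}\Phi(x)\rangle\le\frac{\ell_i}{1-\ell_i}\le1 .
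$$

Hence every $\Phi(x)$ is within squared distance $\tau$ of the range of $S'$. So $W(\tau)\le4N$, and Lemma 1(b) adds $128N$ features. ∎

## 4 Approximation and Separation in One Bin

**Lemma 2.** *For integers $j,\Lambda\ge0$, some subspace of dimension at most $\binom{\Lambda+2j}{2j}$ is within distance $C^j2^{-\Lambda/4}$ of $\psi(s_1)\otimes\dots\otimes\psi(s_j)$ for all $s\in[0,1]^j$. If $j=1$ and $s\ge s_0>0$, dimension $O_{s_0}(\Lambda+1)$ suffices.*

*Proof.* Take the interval $(2^{-a-1},2^{-a}]$ and the concentric disk of radius $2^{-a-1}$, which is twice its half-width. On the disk, (2) gives $\|\psi\|\le C2^{-a/2}$. Taylor expansion on each interval therefore yields

$$
\psi(s)=\sum_{a,n\ge0}b_{a,n}(s)\,v_{a,n},\qquad |b_{a,n}|\le1,\qquad \|v_{a,n}\|\le C2^{-(a+n)/2},
$$

where $b_{a,n}$ is supported on the $a$th interval. In the tensor product, keep the terms with $\sum_i(a_i+n_i)\le\Lambda$. The others have total norm at most $C^j2^{-\Lambda/4}(1-2^{-1/4})^{-2j}$. If $s\ge s_0$, only $O_{s_0}(1)$ values of $a$ occur. ∎

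For a finite set $X\subset(0,1]$, write $H[X]=(h(s,t))_{s,t\in X}$. By (2), the Gram matrix of $\psi$ on $X$ is $\succeq\beta H[X]$. Also $H[\kappa X]=\kappa H[X]$.

**Lemma 3.** *For every $n\ge1$ there is an $n$-point set $X_n\subset(0,1]$ with $H[X_n]\succeq c\,n^{-1}e^{-\pi\sqrt{2n}}I$.*

*Proof.* Put $t_q=\pi\sqrt{2q}$ and $s_q=e^{t_q-t_n}$ for $1\le q\le n$. Cauchy's determinant formula gives

$$
\frac1{(H^{-1})_{ii}}=s_i\prod_{q\ne i}\Big(\frac{s_i-s_q}{s_i+s_q}\Big)^2
=s_i\exp\Big(-2\sum_{q\ne i}g(t_i-t_q)\Big),
$$

where $g(t)=\log\coth(|t|/2)$ and $\int_{\mathbb R}g=\pi^2/2$. The summand is monotone on each side of $q=i$. Therefore

$$
\sum_{q\ne i}g(t_i-t_q)\le\frac1{\pi^2}\int_0^\infty g(t_i-t)\,t\,dt\le\frac{t_i}2+C .
$$

So $(H^{-1})_{ii}\le Ce^{t_n}$. Bound the largest eigenvalue of $H^{-1}$ by its trace. ∎

## 5 The Convergence Rate for a Fixed Number of Bins

In this section constants may depend on $d$ and on auxiliary parameters, but not on $L$.

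The sharp constant comes from the products $B(z)=\prod_{q=1}^{\ell}\frac{z-p_q}{z+p_q}$ that underlie the series of [1]. We use Zolotarev's bound [20, Section 3]: for all $T>0$ and $\ell\ge1$, there are $p_q\in[e^{-T},1]$ such that

$$
\max_{[e^{-T},1]}|B|\le\rho:=2\exp\Big(-\frac{\pi^2\ell}{2(T+\log4)}\Big).\tag{4}
$$

**Theorem 2.** *Fix $\beta>0$ and $d\ge2$. As $\varepsilon\to0$, each of $N_{\rm data}(\varepsilon)$, $N_{\rm rand}(\varepsilon)$, $N_{\rm unif}(\varepsilon)$ and $W(\varepsilon)$ is asymptotic to*

$$
\frac{d}{(2d-2)!}\Big(\frac L\pi\Big)^{2d-2}.
$$

*So is the maximum, over probability distributions on $\Delta_d$, of the number of eigenvalues of the kernel integral operator that exceed $\varepsilon$.*

*Proof.* Put $m=d-1$ and fix $0<\eta<1$. All five quantities are at most $W(\varepsilon)$, by Lemma 1(a) and the min–max principle.

**Upper bound.** Divide the simplex into $d$ regions according to the largest coordinate. By symmetry, consider the region where it is $x_d$, so that $x_d\ge1/d$. Up to a constant factor, the components of (3) are $(1\oplus\psi(x_d))\otimes\psi_S(x)$ for $S\subseteq[m]$.

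By Lemma 2, those with $S\ne[m]$ are within $O(e^{-L})$ of a subspace of dimension $O(L\cdot L^{2m-2})$. It remains to approximate

$$
\Psi(x_1,\dots,x_m)=\Big(1\oplus\psi\big(1-\textstyle\sum_{i\le m}x_i\big)\Big)\otimes\psi(x_1)\otimes\dots\otimes\psi(x_m).
$$

This is $O(e^{-L})$ if some $x_i\le e^{-2L}$, so such points need no features.

Fix $T$, and take $\ell$ so large that $\rho<1/2$. Let $r\in[1/2,1)$ be a regular value of $|B|$. The set $\Omega=\{|B|\le r\}$ is compact in the open right half-plane, and its interior contains $[e^{-T},1]$. Choose $\kappa>0$ with $m\kappa\max_\Omega|z|\le1/2$.

*Points with some $x_i>\kappa$, $i\le m$.* Cover these by boxes with a small fixed side in logarithmic coordinates. There are $O(L^{m-1})$ boxes. If the side is small enough, then $\operatorname{Re}(1-\sum z_i)\ge1/(2d)$ and $\Psi$ is uniformly bounded on the concentric polydisks with twice the half-widths. Taylor expansion to degree $O(L)$ uses $O(L^m)$ vectors per box. The total is again $O(L^{2m-1})$.

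*Points in $(0,\kappa]^m$.* Cover these by the boxes $x_i\in\kappa e^{-Ta_i}[e^{-T},1]$, with $a\in\mathbb Z_{\ge0}^m$. By (2), the function $z\mapsto\Psi((\kappa e^{-Ta_i}z_i)_i)$ is holomorphic near $\Omega^m$. Its norm on $\Omega^m$ is $O(e^{-T|a|/2})$, where $|a|=\sum a_i$. Apply Cauchy's formula in each variable, using

$$
\frac1{z-s}=\frac{B(z)-B(s)}{z-s}\sum_{n\ge0}\frac{B(s)^n}{B(z)^{n+1}},
\qquad z\in\partial\Omega,\quad s\in[e^{-T},1].
$$

As a function of $s$, the first factor is a polynomial of degree less than $\ell$ divided by $\prod_q(s+p_q)$. So the term with multi-index $n$ takes values in a subspace of dimension at most $\ell^m$. We may take real parts of its coefficient vectors, because $\Psi$ and the basis functions are real.

With $U=-2\log(2\rho)$, this term has norm $O(e^{-(T|a|+U|n|)/2})$. Keep the terms with $T|a|+U|n|\le(1+\eta)L$. The squared error is $o(\varepsilon)$, and the number of vectors kept is

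$$
(1+o(1))\Big(\frac{\ell}{TU}\Big)^m\frac{((1+\eta)L)^{2m}}{(2m)!}.
$$

By (4), $\ell/(TU)\to\pi^{-2}$ as $\ell\to\infty$ and then $T\to\infty$. Sum over the $d$ regions and let $\eta\to0$.

**Lower bound.** Let $X=\bigcup_{n\le L^2}X_n$. By Lemma 3 and interlacing,

$$
\lambda_n(H[X])\ge c\,n^{-1}e^{-\pi\sqrt{2n}}\qquad(n\le L^2).
$$

For each $j\in[d]$, form the group of all histograms with $x_i\in X/(2m)$ for $i\ne j$. In this group $x_j\ge1/2$. The union of the groups has $n_0=L^{O(1)}$ points.

Let $A$ be the operator whose column at $x$ is $\bigoplus_j\psi_{[d]\setminus\{j\}}(x)$. By (3), the kernel matrix is $\succeq e^{-\beta}A^*A$. Regard $A$ as a $d\times d$ block operator, with columns divided into the groups.

Each diagonal block has Gram matrix $\succeq(\beta H[X]/(2m))^{\otimes m}$. The number of positive integer tuples with $\sum_i\pi\sqrt{2n_i}\le(1-\eta)L$ is asymptotic to

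$$
J=\int_{u\ge0,\ \sum u_i\le(1-\eta)L}\ \prod_{i=1}^m\frac{u_i}{\pi^2}\,du
=\frac{((1-\eta)L/\pi)^{2m}}{(2m)!}.
$$

So the block diagonal part of $A$ has at least $(1-o(1))dJ$ singular values above $L^{-O(1)}e^{-(1-\eta)L/2}$.

In an off-diagonal block, one of the $m$ tensor factors has its argument in $[1/2,1]$. By Lemma 2, all off-diagonal blocks together are within $L^{O(1)}e^{-L}$ of an operator of rank $O(L^{2m-1})$. This rank is $o(J)$, and the error is negligible beside the singular values just found.

The kernel matrix therefore has at least $(1-o(1))dJ$ eigenvalues above $L^{-O(1)}e^{-(1-\eta)L}$. For large $L$ this threshold exceeds $n_0\varepsilon$. The same lower bound follows for $N_{\rm data}$, and for the eigenvalue count under the uniform distribution on these points. Let $\eta\to0$. ∎

In particular, the worst-case $N$th eigenvalue is

$$
\exp\Big(-(\pi+o(1))\big((2d-2)!\,N/d\big)^{1/(2d-2)}\Big).
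$$

The leading constant does not depend on $\beta$.

## 6 The Convergence Rate for Every Number of Bins

Now let $L\to\infty$ with an arbitrary $d=d(L)\ge2$. Definition (1) gives

$$
\log(dL^2/k^3)\ge2\log\log L\longrightarrow\infty .\tag{5}
$$

**Lemma 4.** *There are at least $\exp((1-o(1))F)$ histograms whose kernel matrix is $\succeq e^{-L}I$.*

*Proof.* Fix $0<\eta<1/2$ and put

$$
j=\min\big(d-1,\lfloor(1-\eta)L/\log L\rfloor\big),\qquad T=\lfloor\eta L/(5j)\rfloor .
$$

Then $T\to\infty$, and $(1-2\eta)k\le j\le k$ for large $L$.

For each $j$-element set $S\subseteq[d-1]$, choose $x_i\in X_{T^2}/j$ for $i\in S$. Leave the other bins of $[d-1]$ empty and put the remaining mass in bin $d$.

Among these histograms, $\psi_S$ is nonzero only on those built from $S$. By (3) and Lemma 3, the least eigenvalue of their kernel matrix is at least

$$
e^{-\beta}\Big(\frac{c\,e^{-\pi\sqrt2\,T}}{jT^2}\Big)^j\ge e^{-j\log j-5jT}\ge e^{-L}
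$$

for large $L$. Their number is

$$
\binom{d-1}jT^{2j}\ge\exp\Big(j\big(\log(dL^2/j^3)-O_\eta(1)\big)\Big).
$$

Use (5) and let $\eta\to0$. ∎

**Lemma 5.** $\log W(e^{-L})\le(1+o(1))F$.

*Proof.* For bounded $d$ this follows from Theorem 2, since then $F\sim2(d-1)\log L$. Passing to subsequences, we may assume $d\to\infty$.

Fix $\eta>0$ and put $j=\min(d,\lceil(1+\eta)L/\log L\rceil)$. For large $L$, we have $k\le j\le(1+2\eta)k$.

By (2), $e^{-\beta}\|\psi_S(x)\|^2$ is the probability that independent Poisson variables with means $\beta x_i$ are nonzero exactly on $S$. Their sum is Poisson with mean $\beta$. So the components with $|S|>j$ have total squared norm at most $\beta^{j+1}/(j+1)!$. This is below $e^{-L}/2$ when $j<d$, and there are no such components when $j=d$.

At most $(ed/j)^j$ components remain. Apply Lemma 2 to each, with

$$
\Lambda=\big\lceil C\big(L+j\log(ed/j)\big)\big\rceil .
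$$

For a sufficiently large $C$, their total squared error is at most $e^{-L}/2$. Thus

$$
\begin{aligned}
\log W(e^{-L})&\le j\log\frac{ed}j+2j\log\frac{e(\Lambda+2j)}{2j}\\
&\le j\Big(\log\frac{dL^2}{j^3}+O\Big(1+\log\log\frac{ed}j\Big)\Big).
\end{aligned}
$$

The first logarithm in the last line tends to infinity and exceeds $\log(ed/j)$. The error term is therefore negligible, and the bound is at most $(1+2\eta+o(1))F$. ∎

**Theorem 3.** *Fix $\beta>0$. As $\varepsilon\to0$, uniformly in $d\ge2$,*

$$
\log W(\varepsilon)\sim F,\qquad
\log N_{\rm data}(\varepsilon)\sim\log N_{\rm rand}(\varepsilon)\sim\frac{2LF}{2L+F}.
$$

*If $\log d=o(L)$, the last formula also holds for $N_{\rm unif}(\varepsilon)$.*

*Proof.* It suffices to treat sequences along which $F/L\to\gamma\in[0,\infty]$.

Fix $0<\theta<1$, and let $k_\theta$ be the value of $k$ at $\theta L$. For large $L$, we have $\theta k\le k_\theta\le k$. By (5),

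$$
F(d,\theta L)\sim(k_\theta/k)F,\qquad\text{and so}\qquad F(d,\theta L)\ge(\theta-o(1))F .
$$

Apply Lemma 4 at $\theta L$, and then Lemma 1(d) with $\tau=e^{-\theta L}$. This gives $\log W(\varepsilon)\ge(\theta-o(1))F$ and

$$
\log N_{\rm data}(\varepsilon)\ge(1-o(1))\min\big(\theta F,\ 2(1-\theta)L\big).\tag{6}
$$

Letting $\theta\to1$ and using Lemma 5 proves the assertion about $W$.

If $\gamma=0$, let $\theta\to1$ in (6). Lemma 1(a) gives the matching upper bound.

If $\gamma=\infty$, let $\theta\to0$ in (6). Lemma 1(b) with $W(1)=0$ gives the matching upper bound.

Suppose $0<\gamma<\infty$. Then eventually $d>L$, since $d\le L$ implies $F\le3k\log(L/k)=o(L)$. Hence $k_\theta/k\to\theta$. Lemmas 1(b) and 5 give

$$
\log N_{\rm rand}(\varepsilon)\le(1+o(1))\max\big(\theta F,\ 2(1-\theta)L\big).
$$

This agrees with (6) at $\theta=2/(2+\gamma)$.

For uniform error when $\gamma>0$, use Lemma 1(c) in place of (b). The extra factor $CdL$ is $e^{o(L)}$ if $\log d=o(L)$. ∎

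For $d=L^a$ with $a>1$, we have $F\sim(a-1)L$. The optimal error with $N$ features is then

$$
\varepsilon=N^{-\frac12-\frac1{a-1}+o(1)} .
$$

## 7 Uniform Approximation with Many Bins

Lemma 1(c) loses a factor $d$ through a union bound. We now show that this loss is necessary for large $d$.

Let $d\ge4$, and let $Z:\Delta_d\to\mathbb R^N$ have uniform error at most $\varepsilon$. Put $n=\lfloor d/4\rfloor$ and select $2n$ disjoint pairs of bins. Given $g=(u,v)\in\mathbb R^n\times\mathbb R^n$, place mass $1/(2n)$ in one bin of each pair, according to the sign $\sigma_i$ of $g_i$. This makes $Z$, $\Phi$ and $K$ functions of $g$, with

$$
K(g,g')=e^{-\beta/2}\prod_{i=1}^{2n}\big(\cosh t+\sigma_i\sigma_i'\sinh t\big),\qquad t=\frac\beta{4n}.
$$

Give $g$ the standard Gaussian law, and let $\Pi$ be the orthogonal projection onto the span of the functions $u_av_b$. Let $G$ be the $n^2\times n^2$ Gram matrix of the vectors $\mathbb E[Z(g)u_av_b]$. It has rank at most $N$. The corresponding matrix for $\Phi$ is $\mu I$, where

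$$
\mu=e^{-\beta/2}(2/\pi)^2\cosh^{2n-2}t\,\sinh^2t,\qquad c/n^2\le\mu\le C/n^2 .
$$

Put $D=G-\mu I$. We regard it as a four-index array and as a four-linear form:

$$
D(u,v,u',v')=\langle\Pi Z(g),\Pi Z(g')\rangle-\langle\Pi\Phi(g),\Pi\Phi(g')\rangle .
$$

**Lemma 6.** *Under every joint law with standard Gaussian marginals $g$ and $g'$,*

$$
\mathbb E\,|D(u,v,u',v')|\le\delta:=C\varepsilon L^4 .
$$

*Proof.* Put $q=\lceil2L\rceil$. Bernstein's inequality gives $|p'(0)|\le2q\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $q$. By Hahn–Banach, $p\mapsto p'(0)$ is represented by a signed measure $\nu$ on this interval with total variation at most $2q$. Its moments satisfy $m_1=1$, $m_i=0$ for the other $i\le q$, and $|m_i|\le q2^{-q}$ for $i>q$.

Let $T_\rho$ be the Gaussian noise operator, which multiplies Hermite degree $i$ by $\rho^i$. Set

$$
\mathcal A=\iint T_\rho^{u}\,T_{\rho'}^{v}\,d\nu(\rho)\,d\nu(\rho').
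$$

Then $\|\mathcal A-\Pi\|\le q2^{-q}$ on Hilbert-valued $L^2$. Each $T_\rho$ is an average, so at every pair $(g,g')$,

$$
|\langle\mathcal AZ(g),\mathcal AZ(g')\rangle-\langle\mathcal A\Phi(g),\mathcal A\Phi(g')\rangle|\le(2q)^4\varepsilon .
$$

We have $\|Z\|^2\le2$ and $\|\Phi\|=1$ pointwise. By Cauchy–Schwarz, replacing $\mathcal A$ by $\Pi$ costs at most $Cq2^{-q}\le C\varepsilon$ in expectation. This estimate uses only the marginals. ∎

For a four-index array and a set $I$ of index positions, let $\|\cdot\|_I$ be the nuclear norm of the *flattening* with rows indexed by $I$ and columns by the other positions. Thus $\|\cdot\|_I=\|\cdot\|_{I^c}$. We write $\|\cdot\|_*$ for the nuclear norm of a matrix. The next lemma is known [22], [23], and the Appendix includes a proof.

**Lemma 7.** *Let $\{p,q,r,s\}=\{1,2,3,4\}$. Contract positions $p,q$ of a real array $T$ with independent standard Gaussian vectors, obtaining a random matrix $M$. Then $T$ is a sum of four arrays whose respective norms $\|\cdot\|_{\{r\}}$, $\|\cdot\|_{\{s\}}$, $\|\cdot\|_{\{r,p\}}$ and $\|\cdot\|_{\{r,q\}}$ are at most $C\,\mathbb E\|M\|_*$, with $C$ absolute.*

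**Theorem 4.** *For $\varepsilon\le\varepsilon_0(\beta)$ and $d\ge4$,*

$$
c\min\Big(d^2,\frac d{\varepsilon^2L^8}\Big)\le N_{\rm unif}(\varepsilon)\le\frac{CdL}{\varepsilon^2}.
$$

*Proof.* The upper bound is Lemma 1(c) with $\tau=1$. For the lower bound, we obtain two different decompositions of $D$ and compare them.

**Two decompositions.** Take $u,v,u'$ independent and put $v'=O(u,u')v$. Here $O(u,u')$ is an orthogonal matrix, chosen measurably from the polar decomposition of $D(u,\cdot,u',\cdot)$. Both $g$ and $g'$ are standard Gaussian, so Lemma 6 gives

$$
\mathbb E\|D(u,\cdot,u',\cdot)\|_*\le\delta .
$$

Taking instead $v'=O(v,u')u$ gives $\mathbb E\|D(\cdot,v,u',\cdot)\|_*\le\delta$. By Lemma 7,

$$
D=R_2+R_4+A+X=R'_1+R'_4+A'+Y,\tag{7}
$$

where all of

$$
\|R_i\|_{\{i\}},\quad \|R'_i\|_{\{i\}},\quad \|A\|_{\{1,2\}},\quad \|A'\|_{\{1,2\}},\quad \|X\|_{\{2,3\}},\quad \|Y\|_{\{1,3\}}
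$$

are at most $C\delta$.

**Removing heavy directions.** Write each of these eight arrays as $\sum_\alpha a_\alpha\otimes b_\alpha$ across its flattening, with $\sum\|a_\alpha\|_F^2=\sum\|b_\alpha\|_F^2\le C\delta$. For a position belonging to $a_\alpha$, regard $a_\alpha$ as a matrix with that position as its row index. Call $\sum_\alpha a_\alpha a_\alpha^\top$ the marginal at that position. Define the marginals of the $b_\alpha$ in the same way.

This gives 32 positive semidefinite $n\times n$ matrices, whose sum has trace at most $C\delta$. So there is an orthogonal projection $P$ of rank at least $n/2$ on whose range this sum is at most $C\delta/n$.

Apply $P$ at all four positions of every array in (7), and keep the same letters for the eight pieces. Projection at the other positions can only decrease a marginal. Every marginal now has trace at most $C\delta$ and operator norm at most $C\delta/n$. In particular, each $R$ or $R'$ piece has Frobenius norm at most

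$$
(C\delta/n)^{1/2}(C\delta)^{1/2}=C\delta/\sqrt n .
$$

**Comparing the decompositions.** Write

$$
X_{ijkl}=\sum_\alpha a_\alpha(j,k)\,b_\alpha(i,l),\qquad
Y_{ijkl}=\sum_\gamma e_\gamma(i,k)\,f_\gamma(j,l).
$$

Then $\langle X,Y\rangle=\sum_{\alpha,\gamma}\langle a_\alpha e_\gamma^\top,\ f_\gamma b_\alpha^\top\rangle$. The marginal bounds give

$$
\sum_{\alpha,\gamma}\|a_\alpha e_\gamma^\top\|_F^2
=\operatorname{tr}\Big[\Big(\sum_\alpha a_\alpha^\top a_\alpha\Big)\Big(\sum_\gamma e_\gamma^\top e_\gamma\Big)\Big]\le\frac{C\delta^2}n ,
$$

and the same holds for $f_\gamma b_\alpha^\top$. Cauchy–Schwarz bounds $\langle X,Y\rangle$. After relabeling positions, the argument applies to any two distinct splittings into pairs. Hence

$$
|\langle X,Y\rangle|+|\langle X,A\rangle|+|\langle X,A'\rangle|\le C\delta^2/n.\tag{8}
$$

Taking the inner product of the projected identity (7) with $X$ gives

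$$
\|X\|_F^2\le C\delta^2/n+C\|X\|_F\,\delta/\sqrt n .
$$

So $\|X\|_F\le C\delta/\sqrt n$. Consequently, $\widetilde G=(P\otimes P)G(P\otimes P)$ has the form

$$
\widetilde G=\mu\,P\otimes P+A+E,\qquad \|A\|_*\le C\delta,\qquad \|E\|_F\le C\delta/\sqrt n .
$$

**The rank bound.** Pair this identity with the projection onto the range of $\widetilde G$, which has rank at most $N$:

$$
\operatorname{tr}\widetilde G\le\mu N+C\delta+C\delta\sqrt{N/n}.
$$

Now apply Lemma 6 with $u'=Pu+(I-P)\tilde u$ and $v'=Pv+(I-P)\tilde v$, where $\tilde u,\tilde v$ are fresh independent Gaussian vectors. This gives $|\operatorname{tr}(D(P\otimes P))|\le\delta$. Hence $\operatorname{tr}\widetilde G\ge\mu n^2/4-\delta$, and

$$
c\le CN/n^2+C\delta+C\delta\sqrt{N/n}.
$$

For small $\varepsilon$ the middle term is below $c/2$. Therefore $N\ge c\min(n^2,n/\delta^2)$. ∎

The kernel matrix used here is also that of a Gaussian kernel on the vertices of a cube inscribed in the unit sphere. The lower bound thus holds for the Gaussian kernel on the unit sphere of $\mathbb R^d$, at any fixed bandwidth.

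## 8 Conclusion

At fixed bandwidth, the worst-case cost of approximating the exp-χ² kernel in mean square is now known to first order in its logarithm, for every number of bins. For a fixed number of bins, the leading constant is known too. Once $\log d/\log L\to\infty$, even exact PCA cannot improve the Monte Carlo exponent on worst-case data. In every regime, a fixed projection followed by sampling attains the optimal exponent. Particular data sets may of course be much easier.

Two gaps remain, both for uniform error. We have not determined the power of $L$ in Theorem 4. For $d=\varepsilon^{-b}$ with $0<b<2$, our bounds only place the exponent of $1/\varepsilon$ between $\max(2,2b)$ and $2+b$.

## Appendix: Proof of Lemma 7

We use the truncation method of [24]. In this appendix, $g,g'$ are the two independent Gaussian vectors of the lemma.

Consider the infimum, over decompositions, of the sum of the four nuclear norms. Its dual is the maximum of the four corresponding operator norms, which we denote by $[\,\cdot\,]$. Write an array as a family of matrices $b=(b_{ij})$, with $i,j$ in the contracted positions. By duality, it suffices to show that if $[b]\le1$, then

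$$
b_{ij}=\mathbb E[\Theta(g,g')\,g_ig'_j]
$$

for a matrix function with $\|\Theta\|_{\rm op}\le C$ pointwise.

Put $Q=\sum_{i,j}b_{ij}g_ig'_j$. On Gaussian $L^2$, multiplication by $g_i$ equals $\partial_i+\partial_i^*$. So multiplication by $Q$ is a sum of four operators. Each takes gradients in a subset of $\{g,g'\}$, applies one of the four flattenings of $b$, and takes adjoint gradients in the remaining variables.

On vector-valued polynomials of bounded degree, the gradient and its adjoint have norms bounded independently of the dimension. The same applies to $Q^\top$. Hence $\|Q^\top Q\xi\|_{L^2}\le C_0\|\xi\|_{L^2}$ for every vector polynomial $\xi$ of degree at most two, with $C_0$ absolute.

Let $R$ be the part of the singular value decomposition of $Q$ with singular values above $2C_0$. Then $\|Q-R\|_{\rm op}\le2C_0$, and

$$
\|R\xi\|_{L^2}\le\frac{\|Q^\top Q\xi\|_{L^2}}{2C_0}\le\frac12\|\xi\|_{L^2}.
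$$

Let $b'_{ij}=\mathbb E[Rg_ig'_j]$. Each flattening norm of $b'$ is a supremum of $\mathbb E\langle R\xi,\zeta\rangle$. Here $\xi,\zeta$ have unit $L^2$ norm and are multilinear in complementary subsets of $\{g,g'\}$. Therefore $[b']\le1/2$.

Repeat the construction with $b'$ and sum the geometric series. This gives $\Theta$ with $\|\Theta\|_{\rm op}\le4C_0$. ∎
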